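# FALSE LIMITS OF THE MINE–OHNO–NODA ITERATION METHOD FOR QUADRATIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the iteration method of Mine, Ohno and Noda can be trapped on a quadratic programming problem, convex or not. The method minimizes the squared gradient norm $E$ of the Lagrangian with squared slack variables. If $E$ has a zero, then all its local minima are zeros exactly when one explicit linear system is solvable. This is always so on a pointed cone, and never on a polytope with more than one point. The method converges from every point of an explicit level set of $E$. In the solvable case, almost every such point leads to a zero of $E$, which need not be an optimum. In the other case, a randomized pivot step restores this conclusion. Among $C^3$ objectives, only the quadratic ones give no false minima on every simplicial cone under every linear perturbation.

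## 1. Introduction

Let $Q$ be a symmetric $n\times n$ matrix, let $B$ be an $m\times n$ matrix with $m\ge1$ and no zero row, and let $c\in R^n$, $b\in R^m$. Vectors are columns, and $*$ stands for transposition. We study the problem

$$\text{minimize } f(x)=\tfrac12x^*Qx+c^*x\quad\text{subject to } x\in D=\{x;\ Bx\le b\}.\tag{1}$$

We assume no convexity, boundedness, constraint qualification or strict complementarity.

Products and powers of vectors are taken componentwise. With slack variables $s\in R^m$ and multipliers $\lambda\in R^m$, the Lagrangian is

$$\phi(z)=f(x)+\lambda^*(Bx-b+s^2),\qquad z=(x,s,\lambda).$$

Its gradient is

$$p(z)=(d,\ 2\lambda s,\ r),\qquad d=\operatorname{grad}f(x)+B^*\lambda,\qquad r=Bx-b+s^2 .$$

A zero of $p$ will be called a *root*. A root satisfies the Kuhn–Tucker conditions except possibly $\lambda\ge0$, and every local minimum of (1) gives a root.

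Mine, Ohno and Noda [10] seek a root by a normalized gradient method for

$$E(z)=\|p(z)\|^2,$$

and they prove convergence from a neighbourhood of a regular solution. Their computations, however, start from points such as $(1,\dots,1)$. This suggests a question: *when the method starts far from a solution, can it settle at a point that is not a root?*

For (1), $E$ is a nonconvex quartic. It may have unbounded level sets and exponentially many isolated zeros. Nevertheless, its local minima admit a simple description, and the answer does not turn on convexity.

## 2. The Main Theorem

The Hessian matrix of $\phi$ is

$$A(z)=\begin{bmatrix}Q&0&B^*\\0&2\operatorname{diag}\lambda&2\operatorname{diag}s\\B&2\operatorname{diag}s&0\end{bmatrix}.$$

Matrices are measured in the Euclidean (Frobenius) norm, so that

$$\|A(z)\|^2=\kappa+4\|\lambda\|^2+8\|s\|^2,\qquad \kappa=\|Q\|^2+2\|B\|^2>0 .$$

For $0<\alpha<2$, the method of [10] is

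$$z^{(k+1)}=T(z^{(k)}),\qquad T(z)=z-\alpha\|A(z)\|^{-2}A(z)p(z).\tag{2}$$

Put

$$\Omega_\alpha=\Big\{z;\ \|p(z)\|<\frac{\sqrt3\,(2-\alpha)}4\cdot\frac\kappa\alpha\Big\}.\tag{3}$$

This open set contains all roots, and it contains any given bounded set when $\alpha$ is small.

The decisive linear system is the one in which every constraint is active:

$$Qx+c+B^*\lambda=0,\qquad Bx=b.\tag{4}$$

A *second-order point* is a critical point of $E$ at which the Hessian matrix of $E$ is positive semidefinite. When $r_i<0$, define the *pivot* $P_i(z)$ by replacing

$$(x,\lambda)\ \text{ with }\ (x,\lambda)-\frac{\lambda_i}{r_i}(d,r),\qquad s_i\ \text{ with }\ \sqrt{s_i^2-r_i},$$

and keeping the other slack variables.

**Theorem.** *For problem (1) and $0<\alpha<2$, the following statements hold.*

*(a) For every $z^{(0)}\in\Omega_\alpha$, the sequence (2) has finite length and converges to a critical point $\bar z$ of $E$. For almost every $z^{(0)}\in\Omega_\alpha$, the limit is a second-order point. Whenever the limit is a root,*

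$$\|p(z^{(k)})\|=O(k^{-3/4}),\qquad \|z^{(k)}-\bar z\|=O(k^{-1/4}).$$

*(b) Every second-order point $z$ satisfies $\lambda s=rs=0$. If $r\ge0$, then $z$ is a global minimum of $E$. If $r_i<0$, then*

$$E(P_i(z))=E(z)-r_i^2,$$

*and $z$ is joined to $P_i(z)$ by a path along which $E$ does not increase. Every strict local minimum of $E$ is a root.*

*(c) If (4) is solvable, every second-order point is a root. Hence (2) converges to a root for almost every $z^{(0)}\in\Omega_\alpha$.*

*(d) If a root exists but (4) is not solvable, there is a nonempty open set of initial points from which (2) converges to local minima of $E$ that are not roots. For all sufficiently small $\alpha$, this set can be taken inside $\Omega_\alpha$.*

Suppose that the constraints have the form $B(x-x_0)\le0$ with $\operatorname{rank}B=n$, as for an orthant. Then (4) is solvable for all $Q$ and $c$, and (c) applies. Conversely, solvability of (4) makes $D$ a translated cone. Thus (d) applies, for all $Q$ and $c$, whenever $D$ is bounded and has more than one point.

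Part (b) suggests a remedy for case (d). Fix $\eta>0$ and modify the method as follows. If some $i$ satisfies $r_i<0$ and $E(P_i(z))<E(z)-\eta$, take the least such $i$. Draw the next point uniformly from the largest ball about $P_i(z)$, among those of radius $1,\frac12,\frac14,\dots$, on which $E<E(z)-\eta$. If there is no such $i$, apply (2).

**Corollary.** *There is $\eta_0>0$, depending only on the data of (1), with the following property. Let $0<\alpha<2$ and $0<\eta<\eta_0$. For almost every $z^{(0)}\in\Omega_\alpha$, with probability one, the modified method makes finitely many pivots and converges to a global minimum of $E$. This limit is a root whenever a root exists.*

The good behaviour on cones characterizes quadratic objectives.

**Proposition.** *Let $f_0\in C^3(R^n)$. The following are equivalent.*

*(i) $f_0$ is a polynomial of degree at most two.*

*(ii) For all $b,c\in R^n$ and every nonsingular $n\times n$ matrix $B$, the function $E$ formed from the objective $f_0(x)+c^*x$ and the constraints $Bx\le b$ vanishes at all its local minima.*

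## 3. Preliminaries

Write $y=(x,\lambda)$, $\rho=(d,r)$, $e=(c,-b)$ and

$$K=\begin{bmatrix}Q&B^*\\B&0\end{bmatrix}.$$

Then (4) reads $Ky+e=0$, and

$$\rho=Ky+e+(0,s^2),\qquad E=\|\rho\|^2+4\sum_i\lambda_i^2s_i^2.\tag{5}$$

The vector $G=Ap=\frac12\operatorname{grad}E$ has the components

$$G_y=K\rho+(0,4\lambda s^2),\qquad G_s=2s(r+2\lambda^2).\tag{6}$$

For $v=(v_x,v_s,v_\lambda)$ we have the exact expansion

$$p(z+v)=p+Av+S(v),\qquad S(v)=(0,\ 2v_\lambda v_s,\ v_s^2).\tag{7}$$

Hence, if $2H$ denotes the Hessian matrix of $E$,

$$v^*Hv=\|Av\|^2+2p^*S(v).\tag{8}$$

The first lemma shows that, at a critical point which violates complementarity, the residual itself is a direction of negative curvature.

**Lemma 1.** *At every critical point of $E$,*

$$p^*Hp=-48\sum_i\lambda_i^4s_i^2 .$$

*Proof.* Take $v=p$ in (8). Then $Av=G=0$, $v_s=2\lambda s$ and $v_\lambda=r$. Therefore $p^*Hp=24\sum_i r_i\lambda_i^2s_i^2$. By (6), $r_is_i=-2\lambda_i^2s_i$. ∎

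**Lemma 2.** *Let $\bar z$ be a critical point of $E$ with $\bar\lambda\bar s=0$. Then $\bar r\bar s=0$ and $K\bar\rho=0$, and for every $z$,*

$$E(z)-E(\bar z)=\|\rho-\bar\rho\|^2+2\sum_i(\bar r_i+2\lambda_i^2)s_i^2.\tag{9}$$

*As $\bar z$ ranges over such points, $\bar\rho$ takes at most $2^m$ values.*

*Proof.* The first two assertions follow from (6). Together with (5), they give

$$\bar\rho^{\,*}(\rho-\bar\rho)=\sum_i\bar r_i(s_i^2-\bar s_i^2)=\sum_i\bar r_is_i^2 .$$

Expanding $\|\rho\|^2$ about $\bar\rho$ yields (9).

Let $V$ consist of the vectors $(d,r)\in\ker K$ with $r_i=0$ whenever $\bar s_i\ne0$. Then $\bar\rho\in V$, while $\bar\rho-e=K\bar y+(0,\bar s^2)$ is orthogonal to $V$. So $\bar\rho$ is the projection of $e$ on $V$, and it is determined by the support of $\bar s$. ∎

**Lemma 3.** *Let $z^+=z-\mu G(z)$ with $\mu>0$, and suppose that*

$$\sigma\equiv2-\mu\Big(\|A(z)\|^2+\frac4{\sqrt3}\|p(z)\|\Big)>0 .$$

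*Then $E(z)-E(z^+)\ge\frac12\sigma\mu\|G(z)\|^2$.*

*Proof.* We may assume $p\ne0$. Apply the identity

$$\tfrac43(\xi+\zeta)^2-4\xi\zeta-\zeta^2=\tfrac13(2\xi-\zeta)^2$$

with $\xi=v_{\lambda_i}^2$ and $\zeta=v_{s_i}^2$. Summing over $i$ gives $\|S(v)\|\le(2/\sqrt3)\|v\|^2$. Also,

$$\|p-\mu AG\|^2\le\|p\|^2-\mu(2-\mu\|A\|^2)\|G\|^2 .$$

By (7) and the concavity of the square root,

$$\|p(z^+)\|\le\|p\|-\frac{\mu(2-\mu\|A\|^2)\|G\|^2}{2\|p\|}+\frac2{\sqrt3}\mu^2\|G\|^2=\|p\|-\frac{\sigma\mu\|G\|^2}{2\|p\|}.$$

Multiply by $\|p\|$ and use $\|p(z^+)\|\le\|p\|$. ∎

The next inequality is of Łojasiewicz type. It holds on a whole layer between two levels of $E$, even if that layer is unbounded.

**Lemma 4.** *For every $\ell\ge\inf E$ there are $\gamma,\delta>0$ and $0<\theta<1$ such that*

$$\|G(z)\|\ge\gamma\,(E(z)-\ell)^\theta\quad\text{whenever }\ \ell<E(z)<\ell+\delta .$$

*If $\ell=0$, one can take $\theta=5/6$.*

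*Proof.* We use two standard facts (see, for example, [3] and [6]).

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of $\varepsilon\in(0,1)$ equals, for small $\varepsilon$, a convergent Puiseux series $\sum_{j\ge j_0}a_j\varepsilon^{j/N}$.

The least exponent occurring in such a series is called its order.

Since $E$ is continuous and unbounded above, it takes every value greater than $\ell$. Let $g(\varepsilon)$ be the infimum of $\|G\|$ on the set $E=\ell+\varepsilon$. Choose a semialgebraic curve $z(\varepsilon)$ with

$$E(z(\varepsilon))=\ell+\varepsilon,\qquad\|G(z(\varepsilon))\|\le g(\varepsilon)+\varepsilon .$$

It suffices to find $0<\nu<1$ and vectors $v(\varepsilon)$ such that, for small $\varepsilon$,

$$2G^*v\ge\varepsilon/2,\qquad v=O(\varepsilon^\nu).\tag{10}$$

Indeed, (10) gives $g(\varepsilon)\ge\text{const}\cdot\varepsilon^{1-\nu}-\varepsilon$, which proves the lemma with $\theta=1-\nu$.

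Put $t=s^2$ and $w=(y,t)$. By (5), $\rho=Lw+e$ for a linear map $L$, and

$$E=F(w)\equiv\|Lw+e\|^2+4\sum_i\lambda_i^2t_i .$$

The derivative of $F$ in a direction $u$ is

$$F'(w)u=2\rho^*Lu+4\sum_i\big(2\lambda_it_iu_{\lambda_i}+\lambda_i^2u_{t_i}\big).\tag{11}$$

The directions $u(\varepsilon)$ used below have $u_{t_i}\equiv0$ whenever $t_i\equiv0$. To such a direction we associate $v$ by $v_y=u_y$ and $v_{s_i}=u_{t_i}/(2s_i)$, with $v_{s_i}=0$ if $t_i\equiv0$. Then $2G^*v=F'(w)u$.

*General $\ell$.* Split the series of $w$ as $w_-+w_+$, where $w_+$ contains the terms with positive exponent. Let a dot denote $\varepsilon\,d/d\varepsilon$. Since $\rho$ is bounded, $Lw_-$ is constant, so $L\dot w_-=0$.

If a coordinate $a$ of $w$ is bounded, then $\dot a_-=0$. If it is unbounded, then $\dot a_-/a$ tends to the order of $a$, which is negative. Since $t\ge0$, (11) gives $F'(w)\dot w_-\le0$ for small $\varepsilon$. But $F'(w)\dot w=\varepsilon$. Thus $u=\dot w_+$ satisfies $F'(w)u\ge\varepsilon$.

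Every nonzero coordinate of $u$ has positive order. If $t_i$ has positive order, then $v_{s_i}=\dot s_i$ has positive order too. If $t_i$ has order at most zero, then $1/s_i$ is bounded. This proves (10) for some $\nu$.

*The case $\ell=0$.* Let $u$ consist instead of the terms of $w$ with exponent at least $1/3$. Since $\rho=O(\varepsilon^{1/2})$, we have $Lu=\rho$.

For a nonzero coordinate $a$ of $w$, the ratio $u_a/a$ equals $1$ if $a$ has order at least $1/3$, and tends to $0$ otherwise. An index with $\lambda_i^2t_i\equiv0$ contributes nothing to the sum in (11). For any other index, $\lambda_i^2t_i=O(\varepsilon)$, so $\lambda_i$ or $t_i$ has order at least $1/3$. Summing over these indices gives, for small $\varepsilon$,

$$F'(w)u=2\|\rho\|^2+4\sum_i\lambda_i^2t_i\Big(\frac{2u_{\lambda_i}}{\lambda_i}+\frac{u_{t_i}}{t_i}\Big)\ge\frac\varepsilon2 .$$

If $t_i$ has order at least $1/3$, then $v_{s_i}=s_i/2=O(\varepsilon^{1/6})$. If it has smaller order, then $1/s_i=O(\varepsilon^{-1/6})$ and $u_{t_i}=O(\varepsilon^{1/3})$. Hence (10) holds with $\nu=1/6$. ∎

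Given $\sigma_0>0$, call a step $z\mapsto z-\mu G(z)$ *admissible* if $\mu>0$ and $\sigma\ge\sigma_0$ in lemma 3.

**Lemma 5.** *Fix $\sigma_0>0$, and let $z^{(k+1)}=z^{(k)}-\mu_kG(z^{(k)})$.*

*(i) If all steps are admissible, the sequence has finite length. If $\bar z$ is its limit and $\theta$ corresponds to $\ell=E(\bar z)$ in lemma 4, then*

$$\|z^{(k)}-\bar z\|=O\big((E(z^{(k)})-\ell)^{1-\theta}\big).$$

*(ii) Let $W$ be a neighbourhood of a local minimum $\hat z$ of $E$. There is an open ball $W'$ about $\hat z$, independent of the $\mu_k$, with the following property. If $z^{(0)}\in W'$ and all steps taken from points of $W$ are admissible, then the sequence stays in $W$ and converges in $W$. If its limit is critical, it is a local minimum with the value $E(\hat z)$.*

*Proof.* Consider an admissible step with $\ell\le E(z^+)$ and $E(z)<\ell+\delta$. We claim that

$$\|z^+-z\|\le\frac2{(1-\theta)\gamma\sigma_0}\big\{(E(z)-\ell)^{1-\theta}-(E(z^+)-\ell)^{1-\theta}\big\}.\tag{12}$$

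If $E(z)=\ell$, lemma 3 forces $z^+=z$. Otherwise, concavity and lemma 3 show that the braces are at least

$$\tfrac12(1-\theta)\sigma_0(E(z)-\ell)^{-\theta}\|G(z)\|\,\|z^+-z\|,$$

and lemma 4 gives (12).

For (i), take $\ell=\lim E(z^{(k)})$ and sum (12) over a tail of the sequence.

For (ii), take $\ell=E(\hat z)$, and shrink $W$ to an open ball on which $\ell\le E<\ell+\delta$. Admissible steps have $\mu<2/\kappa$, and $G(\hat z)=0$. So there is a smaller closed ball $W_1$ about $\hat z$ from which every admissible step lands in $W$.

If $z^{(0)},\dots,z^{(k)}\in W_1$, then (12) bounds $\|z^{(k+1)}-z^{(0)}\|$ by a fixed multiple of $(E(z^{(0)})-\ell)^{1-\theta}$. For a sufficiently small $W'$, this gives $z^{(k+1)}\in W_1$. By induction the sequence stays in $W_1$, and it converges by (i). Finally, lemma 4 shows that every critical point in $W$ has the value $\ell$. ∎

**Lemma 6.** *Preimages of null sets under $T$ are null. The initial points from which (2) converges to a critical point that is not a second-order point form a null set $Z$.*

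*Proof.* The map $T$ is rational and has no real poles. Put $\mu=\alpha\|A\|^{-2}$. On the subspace $s=0$, (6) gives

$$\det T'=\det\frac{\partial T_y}{\partial y}\cdot\prod_i\big(1-2\mu(r_i+2\lambda_i^2)\big),\qquad T_y=y-\frac{\alpha K(Ky+e)}{\kappa+4\|\lambda\|^2}.$$

The first determinant on the right tends to $1$ as $\|\lambda\|\to\infty$ with $x$ fixed. Each remaining factor is nonconstant in $x$, because $B$ has no zero row. Hence $\det T'$ is a nonzero rational function. So $T$ is a local diffeomorphism outside a closed null set, and the first assertion follows.

Let $\bar z$ be a critical point at which $H$ has a negative eigenvalue. The symmetric matrix $T'(\bar z)=I-\mu H$ then has an eigenvalue greater than $1$. Let $U\ne\{0\}$ be the sum of the eigenspaces whose eigenvalues have modulus greater than $1$. Choose $\omega>0$ so that these moduli are at least $1+5\omega$. Choose a closed ball $W$ about $\bar z$ on which $\|T'-T'(\bar z)\|\le\omega$.

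Suppose that two points of $W$ differ by $u+v$, where $u\in U$, $v\perp U$ and $\|v\|\le\|u\|$. The corresponding components for their images satisfy

$$\|u^+\|\ge(1+3\omega)\|u\|,\qquad\|v^+\|\le(1+2\omega)\|u\| .$$

This estimate can be iterated while both orbits remain in $W$. Consequently, the closed set of points whose orbits stay in $W$ meets each translate of $U$ at most once. By Fubini's theorem, it is null.

The interiors of countably many such balls cover all the critical points in question. An orbit converging to one of these points eventually stays in one of the balls. The second assertion therefore follows from the first. ∎

## 4. Proof of the Main Theorem

**(a)** For $z^{(0)}\in\Omega_\alpha$, put

$$\sigma_0=2-\alpha-\frac{4\alpha\|p(z^{(0)})\|}{\sqrt3\,\kappa}>0 .$$

By lemma 3 and induction, $E$ does not increase and every step of (2) is admissible. By lemma 5, the sequence has finite length and a limit $\bar z$. The step sizes tend to $\alpha\|A(\bar z)\|^{-2}>0$, so $G(\bar z)=0$. If $z^{(0)}\notin Z$, then $\bar z$ is a second-order point.

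Suppose that $\bar z$ is a root, and put $E_k=E(z^{(k)})$. We may assume that all $E_k$ are positive. Lemmas 3 and 4 give $E_k-E_{k+1}\ge\gamma_1E_k^{5/3}$ for large $k$, with $\gamma_1>0$. By convexity,

$$E_{k+1}^{-2/3}-E_k^{-2/3}\ge\tfrac23E_k^{-5/3}(E_k-E_{k+1})\ge\tfrac23\gamma_1 .$$

Thus $E_k=O(k^{-3/2})$. Lemma 5 then gives $\|z^{(k)}-\bar z\|=O(E_k^{1/6})=O(k^{-1/4})$.

**(b)** Let $\bar z$ be a second-order point. Lemma 1 gives $\bar\lambda\bar s=0$, so lemma 2 applies. If $\bar r\ge0$, then (9) shows that $\bar z$ is a global minimum.

Consider the line $y=\bar y+\tau\bar\rho$, $s=\bar s$. Along it $\rho$ is constant, since $K\bar\rho=0$. Moreover $\lambda s=\bar\lambda\bar s+\tau\bar r\bar s=0$. Hence $E$ is constant on the line. In particular, a strict local minimum must have $\bar\rho=0$, and is a root.

If $\bar r_i<0$, then $\bar s_i=0$. Follow the line to $\tau=-\bar\lambda_i/\bar r_i$, where $\lambda_i=0$. Then raise $s_i$ from $0$ to $\sqrt{-\bar r_i}$. During the second stage,

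$$E=E(\bar z)-\bar r_i^2+(\bar r_i+s_i^2)^2$$

decreases to $E(\bar z)-\bar r_i^2$. The endpoint is $P_i(\bar z)$.

**(c)** Let $\bar z$ be a second-order point. In (9), take $s=0$ and let $y$ solve (4). Then $\rho=0$ and $E(z)=0$, so (9) becomes $-\|\bar\rho\|^2=\|\bar\rho\|^2$. Hence $\bar z$ is a root. The convergence statement follows from (a).

**(d)** Let $\hat y$ minimize $\|Ky+e\|$, and put $\hat s=0$. Then $\hat\rho\ne0$ and $K\hat\rho=0$, so $\hat z$ is a critical point to which lemma 2 applies. Since a root exists, $\hat z$ is not a global minimum, and (9) implies $\hat r\ne0$.

Replace $\hat y$ by $\hat y+\tau\hat\rho$ with $\tau$ large. This preserves the properties just stated and leaves $\hat\rho$ unchanged. It also makes $\hat r_i+2\hat\lambda_i^2>0$ whenever $\hat r_i\ne0$. All terms on the right of (9) are now nonnegative near $\hat z$. Thus $\hat z$ is a local minimum with $E(\hat z)>0$.

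As $\tau\to\infty$, we have $\|A(\hat z)\|\to\infty$, while $\|p(\hat z)\|$ is fixed. For large $\tau$, the steps of (2) near $\hat z$ are therefore admissible with $\sigma_0=(2-\alpha)/2$. Lemma 5(ii) gives an open ball of initial points whose orbits converge. Their limits are critical, as in (a). Hence they are local minima with the value $E(\hat z)$.

For the last assertion, fix one such $\hat z$. It lies in $\Omega_\alpha$ for all small $\alpha$. The steps near it are then admissible for some $\sigma_0>0$, and we apply lemma 5(ii) with $W\subset\Omega_\alpha$. ∎

**Proof of the corollary.** Let $\eta_0$ be the least square of a negative component $\bar r_i$ among the finitely many vectors $\bar\rho$ of lemma 2. If there is none, let $\eta_0=1$.

The modified sequence stays in $\Omega_\alpha$, and it makes at most $E(z^{(0)})/\eta$ pivots. Let $z^{(0)}\notin Z$. With probability one, no pivot lands in $Z$. After the last pivot, if any, the sequence is then an orbit of (2) converging to a second-order point $\bar z$.

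If $\bar r_i<0$ for some $i$, part (b) gives $E(P_i(\bar z))\le E(\bar z)-\eta_0$. Since $P_i$ is continuous near $\bar z$, another pivot would be made. Hence $\bar r\ge0$, and $\bar z$ is a global minimum. ∎

**Proof of the proposition.** Part (c) shows that (i) implies (ii).

Suppose that (i) fails. Then some third directional derivative of $f_0$ is nonzero at some point. By moving slightly in that direction, we can make the second directional derivative nonzero as well. After a rigid change of the coordinates $x$, we may therefore assume

$$q=\frac{\partial^2f_0}{\partial x_1^2}(0)\ne0,\qquad q'=\frac{\partial^3f_0}{\partial x_1^3}(0)\ne0 .$$

Let $Q$ be the Hessian matrix of $f_0$ at $0$. At points with $x=0$, formula (6) remains valid, and (8) acquires the additional term $f_0'''(0)[d,v_x,v_x]$.

Take $B=\operatorname{diag}(a,M,\dots,M)$ with $a,M\ne0$. At $x=0$, prescribe

$$s_1=\frac a2,\quad\lambda_1=-\frac q2,\quad d_1=\frac{aq}2,\quad r_1=-\frac{q^2}2,$$

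$$s_j=0,\quad\lambda_j=1,\quad d_j=0,\quad r_j=-\frac{Q_{j1}d_1}M\qquad(j\ge2).$$

These values of $d$ and $r$ are obtained by choosing $c$ and $b$. Substitution in (6) gives $G=0$, and $E>0$ because $r_1\ne0$.

Write

$$v_x=\Big(\xi_1,\frac{\xi_2}M,\dots,\frac{\xi_n}M\Big),\qquad v_s=\omega,\qquad v_\lambda=\Big(\frac{\zeta_1}a,\frac{\zeta_2}M,\dots,\frac{\zeta_n}M\Big).$$

As $M\to\infty$ with $a$ fixed, the form $v^*Hv$ in the variables $(\xi,\omega,\zeta)$ converges to

$$\big\{(q\xi_1+\zeta_1)^2+\zeta_1^2-4q\omega_1\zeta_1\big\}+\big\{a^2(\xi_1+\omega_1)^2+\tfrac12aqq'\xi_1^2\big\}+\sum_{j\ge2}\big\{(Q_{j1}\xi_1+\zeta_j)^2+4\omega_j^2+\xi_j^2\big\}.$$

Give $a$ the sign of $qq'$. The first group is independent of $a$, and its coefficient of $\zeta_1^2$ is $2$. The second is a form in $(\xi_1,\omega_1)$ whose least eigenvalue tends to infinity with $|a|$. For large $|a|$, their sum is positive definite in $(\xi_1,\omega_1,\zeta_1)$, and hence the whole limiting form is positive definite.

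Fix such an $a$ and take $M$ large. Then $H$ is positive definite, and we have a strict local minimum with $E>0$. Thus (ii) fails. ∎

## 5. Examples

Throughout this section, $\alpha\in(0,2)$ is fixed.

**Example 1: false limits can be typical.** Minimize $\sum_jx_j$ subject to $-1\le x_j\le1$, $j=1,\dots,n$. Draw all coordinates of $z^{(0)}$ independently and uniformly from $[-3,3]$. Since $\kappa=4n$ and $\|p(z^{(0)})\|=O(\sqrt n)$, we have $z^{(0)}\in\Omega_\alpha$ for large $n$. So (2) converges to a critical point.

The function $E$ is a sum of $n$ copies of the function for $n=1$. The blocks of (2) interact only through the step size, which is less than $1/(2n)$.

For $n=1$, with the constraints $x\le1$ and $-x\le1$, let $\hat z$ be given by $x=0$, $s=(0,0)$, $\lambda=(1,2)$. This point is critical, with $\hat d=0$ and $\hat r=(-1,-1)$. Let $W$ be a ball about $\hat z$ on which both $2\lambda_i^2>1$. By (9), $E\ge E(\hat z)=2$ on $W$, and equality forces $s=0$ and $x=0$.

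For large $n$, all steps taken by a block in $W$ are admissible with $\sigma_0=1$. By lemma 5(ii), every block starting in a fixed ball $W'$ has $x_j^{(k)}\to0$ and a nonzero limiting residual. These starting events are independent, and they have a probability $\pi_0>0$ that does not depend on $n$. Hence, for large $n$,

$$\Pr\{\text{the limit is a root}\}\le(1-\pi_0)^n .$$

Now delete the upper bounds, which are inactive at the optimum. Then (4) is solvable, the only root gives the optimum, and again $z^{(0)}\in\Omega_\alpha$ for large $n$. By part (c), the method converges to the optimum with probability one.

**Example 2: both rates in (a) are sharp.** Minimize $x^2/2$ subject to $x\le0$. The only root is $z=0$. By part (c) and lemma 6, almost every orbit starting in $\Omega_\alpha$ tends to $0$ and has $t=s^2\ne0$ at every step.

Along such an orbit, $\lambda=d-r+t$, the step size $\mu$ tends to $\alpha/3$, and

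$$t^+=t\big(1-2\mu(r+2\lambda^2)\big)^2=t\big(1+O(\|\rho\|+t^2)\big),$$

$$\rho^+=(I-\mu K^2)\rho-\mu K(0,4\lambda t)+(0,t^+-t).$$

The eigenvalues $(3\pm\sqrt5)/2$ of $K^2$ lie in $(0,3)$. Hence eventually $\|\rho^+\|\le\omega\|\rho\|+O(t^2)$ for some $\omega<1$. Since $t^+/t\to1$, the ratio $\|\rho\|/t^2$ stays bounded.

It follows that $(t^+)^{-2}-t^{-2}=O(1)$ and $\lambda=t+O(t^2)$. Thus $|s^{(k)}|$ is at least a positive multiple of $k^{-1/4}$. Since $\|p\|\ge2|\lambda s|$, the residual is at least a positive multiple of $k^{-3/4}$.

**Example 3: the restriction to $\Omega_\alpha$ is needed.** Minimize $qx^2/2+cx$ subject to $x\le0$, where $q$ is large. Put

$$\lambda=1,\qquad t=s^2=\frac{q^2+6-2\alpha}{4\alpha q-8},\qquad x=(4q-1)t,$$

and choose $c$ so that $d=-4t$. Then $r=4qt$, $G_y=0$ and $\mu(r+2\lambda^2)=1$, where $\mu=\alpha\|A\|^{-2}$. Thus $T$ fixes $x$ and $\lambda$ and reverses the sign of $s$.

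The induced map of $(x,\lambda,t)$ has the Jacobian matrix $I-\mu J$ at this point, where

$$J=\begin{bmatrix}q^2+1&q&1\\q&1+4t&4\\-4t&4t(\beta-3)&4t\beta\end{bmatrix},\qquad\beta=\frac8\alpha-1>3 .$$

As $q\to\infty$, we have $4t\sim q/\alpha$ and $\mu\sim\alpha/q^2$. Dividing the rows by $q^2$, $4t$ and $4t$ shows that

$$\frac{\det(J-4t\xi I)}{16q^2t^2}\longrightarrow(1-\xi)(\beta-\xi).$$

So $J$ has real eigenvalues asymptotic to $4t$ and $4t\beta$. By the trace, the third is asymptotic to $q^2$. For large $q$, all eigenvalues of $I-\mu J$ therefore lie in $(-1,1)$.

The cycle of period two is thus attracting, although the problem is strictly convex and (4) is solvable. On the cycle, $\|p\|\sim\kappa/\alpha$. Hence the factor $\sqrt3(2-\alpha)/4$ in (3) cannot be replaced by any number greater than $1$. For comparison, this factor tends to $0.866\ldots$ as $\alpha\to0$.

## 6. Remarks

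The iteration (2) goes back to Noda's method for sums of squares [13], and later variants appear in [11]. The theorem of [10] allows nonlinear constraints, but it is local. It assumes that the Hessian matrix of $\phi$ in $(x,s)$ is positive definite. This makes every multiplier positive and every constraint active. For problem (1), it therefore concerns only instances in which (4) is solvable.

Gradient descent on a squared gradient norm is now called Hamiltonian gradient descent. Abernethy, Lai and Wibisono [1] prove global linear convergence under conditions that keep the Hessian matrix uniformly nonsingular. Here $A$ is singular wherever $\lambda_i=s_i=0$, and lemma 1 takes the place of nonsingularity. Friedlander, Martínez and Santos [7] exclude false stationary points for a different, bound-constrained sum of squares of the optimality conditions. Their result relies on convexity.

Ding and Wright [5] study second-order points of squared-variable formulations. Ouyang, Liu, Pong and Wang [14] prove a strict saddle property for Hadamard parametrizations of $\ell_1$-regularized convex losses, together with local Łojasiewicz exponents. Both works treat the reformulated problem itself. As far as we know, the description of the second-order points of its residual $E$, the criterion (4) and the proposition are new.

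The passage from a gradient inequality to finite length and stability in lemma 5 is Łojasiewicz's argument, in the discrete form of Absil, Mahony and Andrews [2]. Lemma 6 adapts the saddle avoidance arguments of [9], [15] and [12]. General convergence theorems of this kind require bounded iterates or, as in Josz [8], bounded gradient trajectories. Lemma 4 removes that hypothesis for $E$. Its exponent $5/6$ is independent of the dimension, whereas the general bound for quartics [4] approaches $1$ exponentially fast as the dimension grows. The constants in our rates do depend on the problem and the initial point.

Finally, none of these results makes a root optimal. Every root is a global minimum of $E$, and is stable by lemma 5 whatever the signs of its multipliers. Those signs, and the curvature of $f$ in the nonconvex case, must still be checked at the limit.
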